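# Small Coefficients Do Not Suffice for the Planar Subgraph Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves lower bounds that apply simultaneously to all valid inequalities for the planar subgraph polytope whose coefficients are integers of absolute value at most B. For the problem of deleting edges of minimum total weight to obtain a planar graph, these inequalities leave an integrality gap of Ω(log n/(log B + log log n)) on graphs with at most n nodes, treewidth at most four and weights at most n. The gap survives n^{1/3} levels of the Sherali–Adams hierarchy combined with edge branching into 2^{n^{1/3}} subproblems. Thus, coefficients of polynomial size are necessary for a constant gap; they are also sufficient.

For exact optimization, the paper gives graphs of maximum degree three and bounded pathwidth, with O(n)-bit weights, on which branch-and-cut needs 2^{Ω(n)}/B such inequalities if they are its only source of information about planarity. This holds for every branching rule and every choice of general purpose cuts. Versions of both results are proved for unit weights when the available inequalities are the Euler inequalities and the covering inequalities with small right-hand side.

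**keywords:** planar subgraph polytope, skewness, integrality gap, branch-and-cut

## 1 Introduction

Many methods for drawing a network or laying out a facility begin by selecting a planar subgraph of largest weight. Equivalently, one deletes a set of edges of smallest weight so that the remaining graph is planar. The weight of this set is the *skewness* of the weighted graph. The standard exact method for the problem is branch-and-cut, and its strength depends on which inequalities of the planar subgraph polytope are available to it.

Jünger and Mutzel [10] introduced this approach and used the Kuratowski and Euler inequalities, which have coefficients in {0,1}. Hicks [8] added extended subdivision and 3-star subdivision facets, and identified them as set covering facets with coefficients in {0,1,2}, a class characterized by Balas and Ng [2]. Hicks proposed to separate this whole class, building on Bienstock and Zuckerberg [3], and to continue with coefficients in {0,1,2,3}, as Saxena [13] did for set covering. Chimani and Wiedera [5] later used Euler inequalities for subgraphs of large girth, again with coefficients in {0,1}, as well as a model with additional variables.

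We ask how far the program of adding facets with small coefficients can go. To this end, we grant the algorithm *every* valid inequality with integer coefficients of absolute value at most B. The support and the right-hand side are unrestricted, and separation is free. We obtain two results.

- **Approximation.** These inequalities can underestimate the weighted skewness by a factor of Ω(log n/(log B + log log n)), even at treewidth four and after extensive lifting and branching (Theorem 1). A constant factor requires B = n^{Ω(1)}.
- **Exact solution.** There is a weighted subcubic graph with 16k+9 nodes on which a proof of optimality needs at least 2^k/(kB+1) of these inequalities (Theorem 3).

Weights are unavoidable in these statements, since for unit weights the optimal bound is itself an inequality with coefficients in {0,1}. Theorems 2 and 4 give unit weight versions for the Euler inequalities together with the classes proposed in [8].

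Cubic graphs of logarithmic girth are the familiar source of logarithmic gaps in problems of this kind. They cannot be used here, because a single Euler inequality that takes the girth into account reduces their gap to a constant. Our graphs have bounded treewidth, a setting in which the multicut relaxation, for example, has constant gap [12].

The lower bounds for branch-and-cut count the infeasible 0/1 points that one inequality can cut off. This idea appears in the work of Jeroslow [9], Chvátal, Cook and Hartmann [6], and Kaibel and Weltge [11], and Dadush and Tiwari [7] used it for general branching. That the comparison of binary numbers requires large coefficients is well known in threshold logic; see Siu and Bruck [15]. The new step is to make planarity carry out this comparison. In contrast to the cutting plane proofs of Bonet, Pitassi and Raz [4], the cuts derived during a run may have arbitrary coefficients.

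Section 2 fixes the notation. Section 3 treats the integrality gap and Section 4 treats branch-and-cut. Section 5 contains conclusions.

## 2 Preliminaries and the Planar Subgraph Polytope

Graphs are simple, and logarithms have base two unless another base is shown. For a vector c and an edge set D, let c(D) = Σ_{e∈D} c_e.

A set D ⊆ E(G) is *planarizing* if G − D is planar. Let Q(G) be the convex hull of the incidence vectors of the planarizing sets. The substitution y = 1 − x maps the planar subgraph polytope onto Q(G) and preserves the absolute values of all coefficients. For weights w ≥ 0, the skewness is

sk(G,w) = min{wᵀy : y ∈ Q(G)}.

Let B and d be positive integers.

- A *B-inequality* is a valid inequality cᵀy ≥ δ for Q(G) with c integral and |c_e| ≤ B for every edge e.
- A *d-covering inequality* is a valid inequality cᵀy ≥ δ for Q(G) with c integral and nonnegative and δ ≤ d.
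- The *Euler inequalities* are x(E(H)) ≤ 3|V(H)| − 6 for subgraphs H with at least three nodes, and x(E(H)) ≤ 2|V(H)| − 4 if H is also bipartite.

Let Q_B(G) be the set of points of the unit cube that satisfy all B-inequalities. Let R_d(G) be the set of points of the unit cube that satisfy all d-covering and all Euler inequalities. The Kuratowski inequalities are 1-covering. The inequalities 2x(U) + x(F) ≤ 2|U| + |F| − 2 of [8] become 2y(U) + y(F) ≥ 2 and are 2-covering.

**Lemma 1** *Let G have m edges.*

*(a) A point of the unit cube lies in Q_B(G) if it satisfies all B-inequalities with nonnegative coefficients.*

*(b) Every y ∈ Q_B(G) satisfies wᵀy ≥ (1 − m/B) sk(G,w).*

**Proof:** For (a), let cᵀy ≥ δ be a B-inequality and let M = {e : c_e < 0}. Adding M to a planarizing set keeps it planarizing, so Σ_{e∉M} c_e y_e ≥ δ − c(M) is valid. On the unit cube, this implies the original inequality.

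For (b), we may assume W = sk(G,w) > 0. Let c_e = min{B, ⌊Bw_e/W⌋}, and let D be planarizing. If D contains an edge of weight at least W, then c(D) ≥ B. Otherwise, c(D) ≥ Bw(D)/W − m ≥ B − m. Thus cᵀy ≥ B − m is a B-inequality, and the claim follows from w ≥ (W/B)c. ∎

We next recall the hierarchy of Sherali and Adams [14]. Let R be a polytope in the unit cube. Multiply each inequality describing R by each product Π_{e∈I} y_e Π_{e∈J}(1 − y_e), where I and J are disjoint and |I| + |J| ≤ r. Replace y_e² by y_e, replace each remaining nonlinear monomial by a new variable, and project onto the variables y_e. The result is denoted SA_r(R).

**Lemma 2** *Let Y be a random 0/1 vector. Suppose that, for every assignment to at most r coordinates that has positive probability, the conditional expectation of Y lies in R. Then the expectation of Y lies in SA_r(R).*

**Proof:** Give each monomial its expected value. A multiplied inequality then states that the probability of an assignment, times the conditional expected slack of an inequality of R, is nonnegative. ∎

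A graph with two terminals s and t is *flat* if it is planar when the edge st is included. It is *separated* if s and t lie in different components. We use three elementary facts.

**(P1)** Replacing an edge of a planar graph by a flat graph preserves planarity. Consequently, series and parallel compositions of flat graphs are flat.

**(P2)** Attaching a separated planar graph at two nodes of a planar graph preserves planarity, since a graph is planar if its blocks are.

**(P3)** If G arises from a loopless multigraph by subdividing every edge at least once, then its Euler inequalities hold on the whole unit cube. Indeed, G has no triangle and each subgraph has a node of degree at most two. By induction, a subgraph with h ≥ 3 nodes has at most 2h − 4 edges.

## 3 The Integrality Gap

In this section we construct graphs whose obstructions to planarity are nested in L levels. A fractional solution uses the same edges on every level, whereas an integral solution has to pay for each level.

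### 3.1 Ring Graphs

Fix an even integer N ≥ 4 and an integer ℓ ≥ 2. We define graphs F_j with terminals s and t, whose edges are called *light* or *heavy*. The graph F_0 is a path of ℓ light edges from s to t. The graph F_j is built as follows.

1. Take N disjoint copies of F_{j−1}, called the *children*, and new nodes s, t, z_1, …, z_N. Let z_{N+1} = z_1.
2. Add the heavy edges sz_i for odd i and tz_i for even i.
3. Attach the i-th child to z_i and z_{i+1} by two heavy edges, called its *stems*. Its s-terminal is joined to the node with odd index and its t-terminal to the node with even index.

The children and their stems form a ring through z_1, …, z_N. The *ring graph* G of depth L is F_L together with a heavy edge st. Light edges have weight 1 and heavy edges have weight N^L.

The copies used in the construction are the members of a complete N-ary tree 𝒯 of depth L. Its leaves are the N^L *light paths*. Summing over the members of 𝒯 shows that G has at most N^L(ℓ+3) nodes and at most 4N^L heavy edges.

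The graph G has treewidth at most four. To see this, replace each child of a copy of F_j by an edge and add st. Deleting s and t leaves a cycle, so this graph has treewidth at most four. Furthermore, G is a subgraph of a graph obtained by gluing such graphs and cycles along edges according to 𝒯.

**Lemma 3** *Let D be a set of edges of the ring graph G.*

*(a) Suppose that every internal member of 𝒯 has a child that is separated by the deletion of D or has a stem in D. Then D is planarizing.*

*(b) If D is planarizing and contains only light edges, then |D| ≥ N^L − (N−1)^L.*

**Proof:** For (a), we show by induction that every copy of F_j is flat after D is deleted. This is clear for j = 0. Let j ≥ 1, add the edge st, and replace each child by an edge. Then omit the edge of the separated child, or the deleted stem. The result is a subgraph of the join of an edge and a path, and so it is planar. By induction, (P1) and (P2), the children can be put back with D deleted.

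For (b), we show that a set D of light edges of F_j for which F_j − D is flat has at least N^j − (N−1)^j members. This is trivial for j = 0.

Let j ≥ 1. In F_j + st, the terminals of any child are joined outside the child by a path that consists of st and heavy edges. Hence, every child is flat after D is deleted.

Suppose that no child is separated. Then F_j − D has a cycle that passes through z_1, …, z_N in this order and avoids s and t. With sz_1, sz_3, tz_2, tz_4 and st, this cycle forms a subdivision of K_{3,3} with sides {z_1, z_3, t} and {z_2, z_4, s}. This is impossible, so some child is separated.

By induction on the construction, every light path of a child extends, by heavy edges of that child, to a path between its terminals. Thus D meets all N^{j−1} light paths of the separated child. Applying the induction hypothesis to the other children gives

|D| ≥ N^{j−1} + (N−1)(N^{j−1} − (N−1)^{j−1}) = N^j − (N−1)^j. ∎

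We have (1 − 1/N)^L ≤ 1 − L/N + L²/(2N²), and a single heavy edge weighs N^L. Therefore,

sk(G,w) ≥ L·N^{L−1}/2 whenever L ≤ N.  (1)

### 3.2 Points that Satisfy All B-inequalities

To show that a point satisfies all B-inequalities, we construct a cheap planarizing set for each coefficient vector. The next lemma will bound its cost.

**Lemma 4** *Assign nonnegative integers to the leaves of 𝒯, with sum C. For a member ν, let ω(ν) be the sum over the leaves of its subtree. For an internal member ν, let μ(ν) be the least value of ω on a child of ν.*

*(a) If ω(ρ) ≥ 1, then the sum of μ(ν) over the internal members of the subtree rooted at ρ is at most ω(ρ) log_N ω(ρ)/N.*

*(b) The sum of min{B, μ(ν)} over all internal members is at most (4 + log_N B)C/N.*

**Proof:** Let φ(a) = a log_N a, with φ(0) = 0. The function

h(a_1, …, a_N) = φ(Σ a_i) − Σ φ(a_i)

is nondecreasing in each variable, since its i-th partial derivative is log_N((Σ a_j)/a_i) ≥ 0. Also, h(μ, …, μ) = Nμ. Hence,

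Nμ(ν) ≤ φ(ω(ν)) − Σ_{ν′ child of ν} φ(ω(ν′)).

Sum this inequality over the subtree of ρ. The right side telescopes, and φ is nonnegative on the integers assigned to the leaves. This proves (a).

For (b), call ν *small* if ω(ν) ≤ B and *large* otherwise. The maximal small members have disjoint subtrees, so their values sum to at most C. We divide the internal members into three groups.

*Small members.* By (a), they contribute at most C log_N B/N.

*Large members with at least N/2 small children.* For such a member, μ(ν) is at most 2/N times the total value of its small children. These children are maximal small members, so the group contributes at most 2C/N.

*Large members with at least N/2 + 1 large children.* Suppose there are p > 0 of them. The large members form a rooted tree with at least pN/2 leaves. These leaves have disjoint subtrees in 𝒯, each of value greater than B. Thus pN/2 ≤ C/B, and the group contributes at most pB ≤ 2C/N. ∎

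**Lemma 5** *Let y be a point of the unit cube with y(P) ≥ (4 + log_N B)/N for every light path P. Then y ∈ Q_B(G).*

**Proof:** By Lemma 1(a), it suffices to consider a B-inequality cᵀy ≥ δ with c ≥ 0. On each light path P, mark an edge of least coefficient and let ω(P) be this coefficient. Define C and μ as in Lemma 4.

For every internal member ν, choose a child of value μ(ν). If μ(ν) ≤ B, put all marked edges of the child into D. This separates the child, because its heavy edges form two components, one containing each terminal. If μ(ν) > B, put one stem of the child into D instead; its coefficient is at most B.

By Lemma 3(a), D is planarizing. Validity and Lemma 4(b) give

δ ≤ c(D) ≤ (4 + log_N B)C/N ≤ Σ_P ω(P)y(P) ≤ cᵀy. ∎

An *edge branching tree* is a binary tree in which each internal node splits on an unfixed variable, setting y_e = 0 in one branch and y_e = 1 in the other. Given a polytope R, the *level r bound* at a leaf is the minimum of wᵀy over SA_r(R′), where R′ is R with the assignments of that leaf imposed.

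**Theorem 1** *For every sufficiently large n, there is a graph G with at most n nodes, treewidth at most four and weights w in {1, …, n} that has the following property. Let B ≥ 1 and r = ⌈n^{1/3}⌉. Every edge branching tree with at most 2^r leaves has a leaf at which the level r bound of Q_B(G) is at most*

144 · (log B + log log n)/log n · sk(G,w).

*In particular, min{wᵀy : y ∈ Q_B(G)} is at most this value.*

**Proof:** Let G be the ring graph with

N = 2⌈log n⌉,  L = ⌊(2/5) log_N n⌋,  ℓ = 4r.

For large n, it has at most n nodes and its weights are at most n. Moreover,

L ≤ N,  N^{L−1} ≥ r,  L log N ≥ (log n)/3,  log N ≤ 2 log log n.

If B > n, take a leaf that contains an optimal solution. So assume B ≤ n. Let κ = 4 + log_N B and p = 2κ/(Nℓ), and notice that p ≤ 1.

Walk down from the root of the branching tree. At a heavy edge, take the branch y_e = 0. At a light edge, take a branch that contains at most half of the remaining leaves. The walk ends at a leaf where at most r light edges are fixed and no heavy edge is fixed to one.

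Define a random vector Y as follows. Fixed variables take their assigned values, and all heavy variables are zero. The other light variables are independently one with probability p.

Condition on any further assignment to at most r variables that has positive probability. On every light path, at least ℓ − 2r = ℓ/2 variables still have expectation p. The conditional expectation therefore gives each light path a total of at least pℓ/2 = κ/N. By Lemma 5, it lies in Q_B(G), and it satisfies the assignments of the leaf.

By Lemma 2, the level r bound at the leaf is at most the expected weight of Y, which is at most

r + N^L ℓp = r + 2κN^{L−1} ≤ 3κN^{L−1}.

By (1), the ratio of this value to sk(G,w) is at most

6κ/L = 6(4 log N + log B)/(L log N) ≤ 144(log B + log log n)/log n.

The last assertion follows from the tree with one leaf, since SA_r(R) ⊆ R. ∎

A graph of treewidth at most four has at most 4n edges, so Lemma 1(b) shows that B = 8n gives a gap of at most two. By Theorem 1, no choice B = n^{o(1)} gives a bounded gap.

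### 3.3 Unit Weights

The weights can be removed if one bounds the right-hand side, as in the classes proposed in [8].

**Theorem 2** *For every sufficiently large n, there is a graph G′ with at most n nodes, treewidth at most four and unit weights such that, for every d ≥ 1, the conclusions of Theorem 1 hold with R_d(G′) in place of Q_B(G) and d in place of B.*

**Proof:** In the graph of Theorem 1, replace every heavy edge by N^L internally disjoint paths of length two. This adds at most 4N^{2L} ≤ 4n^{4/5} nodes, so the new graph G′ has at most n nodes for large n. Its treewidth is at most four.

A set of light edges is planarizing in G′ if and only if it is planarizing in G. Also, deleting fewer than N^L edges leaves an intact path for every heavy edge. Hence (1) holds for G′. By (P3), the Euler inequalities can be ignored.

It remains to prove the analogue of Lemma 5. Let κ = 4 + log_N d, suppose y(P) ≥ κ/N for all light paths P, and let cᵀy ≥ δ be d-covering. Define the marked edges and C as before, so that cᵀy ≥ κC/N. If C ≥ Nd, then cᵀy ≥ d ≥ δ.

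Otherwise, for every internal member of 𝒯, delete the marked edges of a child of least value. This gives a planarizing set. Its cost is zero if C = 0. If C > 0, Lemma 4(a) bounds its cost by C log_N(Nd)/N ≤ κC/N. Again δ ≤ cᵀy.

The proof of Theorem 1 now applies, with the new edges in the role of the heavy edges. ∎

## 4 Lower Bounds for Branch-and-Cut

We now allow arbitrary branching and arbitrary general purpose cuts. We also allow inequalities that are valid only after some variables have been fixed.

A *conditional B-inequality* consists of an assignment to some of the variables, possibly none, and an inequality cᵀy ≥ δ with c integral and |c_e| ≤ B. The inequality must hold for every planarizing set that agrees with the assignment. It *excludes* a 0/1 vector if the vector agrees with the assignment and violates the inequality. A family of such inequalities *certifies* (G,w) if every 0/1 vector of weight less than sk(G,w) is excluded by one of them.

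Consider a branch-and-cut algorithm in the edge variables whose only constraints expressing planarity are conditional B-inequalities. It may branch on any disjunction that covers all integer points. It may add any cut, with coefficients of any size, that is valid for the integer points of its current linear system. It may also discard points that are no better than a known solution.

None of these steps loses a 0/1 vector that has weight less than sk(G,w) and has not been excluded. Thus, when the algorithm has proved optimality, the planarity inequalities that it has used must certify (G,w).

### 4.1 Comparator Graphs

Take K_4 on the nodes 1, 2, 3, 4 and subdivide the edges 12, 34 and 13 by nodes α, β and γ, respectively. Call the resulting graph a *junction*. A junction is flat with terminals α and γ, and also with terminals β and γ. However, adding a path from α to β creates a subdivision of K_{3,3} with sides {1, 2, β} and {3, 4, α}.

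Let H_0 be a single heavy edge s_0t_0. For i ≥ 1, obtain H_i from H_{i−1} by adding new terminals s_i and t_i, a junction A_i with nodes α_i, β_i, γ_i, and a junction A′_i with nodes α′_i, β′_i, γ′_i. Then add the heavy edges γ′_i s_{i−1} and t_{i−1}t_i, and the four light edges

p_i = s_iγ_i,  q_i = β_iβ′_i,  f_i = s_iα′_i,  g_i = α_it_i.

The *comparator graph* G_k consists of H_k and one more junction, whose nodes α and β are joined to s_k and t_k by heavy edges. All edges inside junctions are heavy. The four light edges with index i have weight 2^{i−1}, and heavy edges have weight 2^{k+1}.

The graph G_k has 16k+9 nodes and maximum degree three. It has bounded pathwidth, since each stage has 16 nodes and attaches only to the terminals of the preceding stage.

For integers 0 ≤ u, v < 2^k, write u = Σ u_i2^{i−1} and v = Σ v_i2^{i−1} in binary, and define

D(u,v) = {p_i : u_i = 1} ∪ {q_i : v_i = 1} ∪ {f_i, g_i : v_i = 0}.

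Its weight is

u + v + 2(2^k − 1 − v) = 2^{k+1} − 2 + u − v.  (2)

**Lemma 6** *The set D(u,v) is planarizing for G_k if and only if u > v.*

**Proof:** Let D = D(u,v). We first show by induction that H_i − D is flat.

If v_i = 1, then q_i is deleted, and H_i − D is contained in the parallel composition of two series compositions. The first passes through A_i from γ_i to α_i. The second passes through A′_i from α′_i to γ′_i and then through H_{i−1} − D.

If v_i = 0, then f_i and g_i are deleted, and H_i − D is contained in a single series composition. It passes through A_i from γ_i to β_i, through A′_i from β′_i to γ′_i, and then through H_{i−1} − D. In both cases, (P1) applies.

Next, the following table determines whether H_i − D is separated.

| (u_i, v_i) | deleted edges | H_i − D is separated |
|---|---|---|
| (1,0) | p_i, f_i, g_i | always |
| (0,1) | q_i | never |
| (1,1) | p_i, q_i | exactly when H_{i−1} − D is |
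| (0,0) | f_i, g_i | exactly when H_{i−1} − D is |

Since H_0 is connected, H_k − D is separated exactly when u > v. In that case, G_k − D is planar by (P2). Otherwise, a path from s_k to t_k completes the last junction to a subdivision of K_{3,3}. ∎

**Lemma 7** *sk(G_k,w) = 2^{k+1} − 1.*

**Proof:** The upper bound follows from Lemma 6 and (2) with u = 1 and v = 0. For the lower bound, we may assume that the planarizing set D contains only light edges. There are two restrictions on D.

(i) D meets {p_i, q_i, f_i}. Otherwise, a path through s_i and A_i joins α′_i to β′_i outside A′_i.

(ii) If H_{i−1} − D is not separated, then D meets {q_i, g_i}. Otherwise, a path through t_i, H_{i−1} − D and A′_i joins α_i to β_i outside A_i.

Let W_i be the weight of D ∩ E(H_i). By (i), W_i ≥ 2^i − 1. We claim that W_i ≥ 2^{i+1} − 1 whenever H_i − D is separated. The claim is vacuous for i = 0. Let i ≥ 1 and suppose that H_i − D is separated.

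*Case 1: H_{i−1} − D is separated.* Deleting only one of p_i, q_i, f_i leaves a path from s_i to t_i through g_i. Together with (i), this shows that D contains at least two edges with index i. By induction,

W_i ≥ 2·2^{i−1} + (2^i − 1) = 2^{i+1} − 1.

*Case 2: H_{i−1} − D is not separated.* To separate s_i from t_i, the set D must contain f_i and must meet both {p_i, g_i} and {p_i, q_i}. By (ii), it also meets {q_i, g_i}. Hence D contains at least three edges with index i, and

W_i ≥ 3·2^{i−1} + (2^{i−1} − 1) = 2^{i+1} − 1.

Finally, the last junction forces H_k − D to be separated. ∎

**Lemma 8** *A conditional B-inequality for G_k excludes at most kB + 1 of the 2^k sets D(u,u).*

**Proof:** Let the inequality be cᵀy ≥ δ, and define ψ(u) = Σ_i c_{p_i}u_i. Suppose that D(u,u) and D(v,v) are both excluded, where u > v.

Every coordinate of D(u,v) agrees with D(u,u) or with D(v,v), so D(u,v) also agrees with the assignment. By Lemma 6, it is planarizing. Therefore,

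ψ(u) − ψ(v) = c(D(u,v)) − c(D(v,v)) > 0.

Thus ψ takes distinct values on the excluded sets. Its values are integers in an interval of length Σ_i |c_{p_i}| ≤ kB. ∎

**Theorem 3** *For all k, B ≥ 1, every family of conditional B-inequalities that certifies the weighted comparator graph G_k has at least 2^k/(kB+1) members.*

**Proof:** By (2) and Lemma 7, each of the 2^k sets D(u,u) has weight sk(G_k,w) − 1 and must be excluded. Now apply Lemma 8. ∎

The range of B cannot be extended much, since the single inequality wᵀy ≥ 2^{k+1} − 1 certifies G_k and has coefficients at most 2^{k+1}.

### 4.2 Unit Weights

The next theorem applies in particular to the Kuratowski, Euler and {0,1,2} inequalities of [8].

**Theorem 4** *For every k ≥ 4, there is a graph with O(k) nodes, treewidth at most four and unit weights such that, for d ≤ k/4, every certifying family of Euler and d-covering inequalities has at least 2^{k/6} members.*

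**Proof:** Let J be K_5 with one edge subdivided. Its terminals are the subdivision node and one of its neighbors. Let J_0 be K_5 with one edge deleted, with the ends of that edge as terminals. Arrange J_0 and copies J_1, …, J_k of J in a cycle by identifying terminals. Let e_i and f_i be the two edges of J_i at its subdivision node.

Now subdivide every edge once, and let e_i and f_i denote one half of the respective edges. The graph has treewidth at most four, and by (P3) its Euler inequalities exclude nothing.

A planarizing set meets each of J_1, …, J_k. If it has only k edges, then each of these copies stays connected, and together they complete J_0 to a subdivision of K_5. Hence the skewness exceeds k. All 2^k sets that contain exactly one edge of each pair {e_i, f_i}, and no other edge, must therefore be excluded.

Suppose that a d-covering inequality excludes one such set D. Adding the other edge of any pair to D gives a planarizing set, because each piece is then planar and the cycle of pieces is broken. Thus, in each pair, the larger coefficient is positive.

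In each pair, call an edge of larger coefficient *expensive*, breaking ties arbitrarily. An excluded set contains fewer than d expensive edges. The inequality therefore excludes at most

Σ_{j<d} (k choose j) ≤ 2^{0.82k}

of the 2^k sets, by the standard entropy bound. At least 2^{0.18k} ≥ 2^{k/6} inequalities are needed. ∎

### 4.3 Chvátal–Gomory Cuts

The extended subdivision facets of [8] are Chvátal–Gomory cuts of the Kuratowski inequalities. The comparator graphs show that many rounds of such cuts can be needed even when one starts from all B-inequalities. The induction below follows the method of Chvátal, Cook and Hartmann [6].

**Theorem 5** *At least k − 2 log(4kB) rounds of Chvátal–Gomory cuts are needed to obtain Q(G_k) from Q_B(G_k). In particular, the planar subgraph polytope of G_k has a facet that cannot be written with integer coefficients of absolute value less than 2^{k/2}/(4k).*

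**Proof:** Choose a set S ⊆ {1, …, k}, fix the bits of u outside S, and average the incidence vectors of the sets D(u,u) over the bits in S. The result is a half-integral vector. Let Z_j be the set of all such vectors with |S| ≥ j.

First, Z_j ⊆ Q_B(G_k) if j > 2 log(4kB). Suppose that z ∈ Z_j violates a B-inequality cᵀy ≥ δ, where δ may be taken to be an integer. The 2^{|S|} integers δ − c(D(u,u)) then have mean at least 1/2, and any two differ by at most 4kB. Hence a fraction of at least 1/(8kB) of them is positive. Lemma 8 gives

2^{|S|} ≤ 8kB(kB+1) ≤ (4kB)²,

which is a contradiction.

Second, if a polytope R contains Z_j, then its Chvátal–Gomory closure contains Z_{j+1}. Let cᵀy ≥ δ be valid for R with c integral, and let z ∈ Z_{j+1}. If cᵀz is an integer, then cᵀz ≥ ⌈δ⌉ because z ∈ Z_j. Otherwise, c_{p_i} + c_{q_i} + c_{f_i} + c_{g_i} is odd for some i ∈ S. Fixing bit i in the two possible ways gives two vectors of Z_j on which c takes integer values. Both values are at least ⌈δ⌉, and cᵀz is their average.

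Let j be the least integer greater than 2 log(4kB); we may assume j ≤ k. The single vector of Z_k survives k − j rounds. Its weight is 2^{k+1} − 2, so it is not in Q(G_k). Thus at least k − j + 1 ≥ k − 2 log(4kB) rounds are needed.

Finally, if every facet is a B-inequality, then no round is needed, and so B ≥ 2^{k/2}/(4k). ∎

## 5 Conclusions

In conclusion, no class of facets with bounded integer coefficients approximates the weighted skewness within a constant factor, even on graphs of treewidth four. Coefficients of size n^{Θ(1)} are necessary and sufficient for that purpose. For exact solution with a subexponential number of planarity inequalities, exponentially large coefficients are necessary already on weighted subcubic graphs of bounded pathwidth. These are worst-case statements, and they are consistent with the computational gains reported in [8].

The results are limitations of the formulation in edge variables. They do not show computational hardness, since instances of bounded treewidth can be solved efficiently by dynamic programming [1]. They suggest that decomposition and additional variables can achieve what further facets with small coefficients cannot.

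Several questions are not settled here. We have not proved an upper bound that matches Theorem 1 for fixed B. The ring graphs have unbounded degree, and we do not know whether inequalities with coefficients in {0,1} give a constant gap on weighted graphs of bounded degree. Finally, we leave open whether the weighted skewness of general graphs can be approximated within a constant factor in polynomial time.
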